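# Lossless at Every Depth, One Bit in the Limit: Normalized Graph Networks and Iterated Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network layer can be viewed as a graph variable that records the similarities between its input and a set of anchor points. This paper studies what survives infinitely many such layers when the anchors are $n$ data points and each layer is normalized. The similarity graph then evolves by iterated Pearson correlation, known as CONCOR. Its convergence to a matrix of signs has been observed since 1968, but proved globally only for $n\le4$. We give global results for every $n$. The iteration is generically invertible after its first step, so finite depth loses nothing further. It converges to a sign matrix for almost every data set that has a quarter of its points in each half-space through the origin. This covers large samples from every symmetric or centered log-concave density, and the limiting network keeps exactly one bit of its input. With no balance assumption, for almost every data set, sign matrices are the only possible limits and at most seven eigenvalues survive. The main tool is a volume-expansion inequality. Convergence for almost every unbalanced data set remains open.

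**Keywords:** graph anchor points, sufficient transformation, layer normalization, CONCOR, volume expansion

## 1 Introduction

A representation is sufficient when it preserves the conditional distribution of the target. Shen and Dong [1] studied this property by reading a deep network as a sequence of nested graph variables, each formed by comparing the previous representation with anchor points. They give two routes to sufficiency. The first draws anchors from the data and treats infinite width at finite depth. The second allows infinite depth, but constructs anchors for an input that splits into finitely many regions.

This leaves a basic question: what does a network with data anchors preserve as its depth grows without bound?

We study this question for inner-product layers followed by layer normalization. For these layers it becomes an old problem of multivariate analysis. Each layer replaces the similarity matrix of the anchors by the matrix of correlations between its rows. In computations, this iteration converges to a matrix with entries $\pm1$. Specially structured inputs behave differently, so the natural conjecture is that convergence to a sign matrix holds for almost every input.

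We prove this conjecture for balanced data, with any number of points in any dimension. For arbitrary data we show that, outside a null set, the iteration has no other limit and its rank collapses to at most seven. For balanced data, the two routes of [1] therefore meet. The network is injective on the sphere at every finite depth, and its limit is a transformation onto exactly two regions.

The proof uses no Lyapunov function. An orbit can be described by a changing inner product on a fixed set of vectors. We show that one layer acts injectively on inner products and expands their invariant volume. Orbits that avoid collapse have only polynomially much volume available, so they form a null set.

**Paper Structure.** Section 2 discusses related work, and Section 3 fixes notation. Section 4 defines the network. Section 5 proves sufficiency at finite depth. Section 6 gives the expansion estimates, and Section 7 derives convergence. Section 8 identifies the limiting representation. Section 9 concludes and states what remains open. All proofs are in the appendix.

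## 2 Related Work

**Sufficiency and Collapse in Deep Networks.** The graph variable framework, including anchors sampled from the data, is due to [1]. Injectivity of ReLU networks is studied in [2]. Rank collapse and clustering with depth are known for attention layers [3, 4].

**Iterated Correlation.** The iteration was introduced by McQuitty [5] and developed for social networks by Breiger, Boorman and Arabie [6]. Kruskal [7] studied convergence near sign matrices. Chen [8] described the reduction of rank along orbits and left global convergence open. Alhajj Hassan reported extensive experiments [9], studied local quadratic convergence [10], and proved global convergence for $n=3$ [11]. The closest result is [12], which proves convergence for $n=4$, with a sign matrix as the limit for almost every input.

**Almost-Everywhere Convergence.** The idea of replacing a Lyapunov function by an expanding measure is due to Rantzer [13]. The passage from unstable fixed points to null basins is standard; see [14]. The uncentered iteration resembles Tyler's iteration [15], with the square root of the second-moment matrix in place of its inverse square root.

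**Contribution of This Work.** To our knowledge, these are the first global convergence results for iterated correlation beyond order four. The new ingredients are injectivity of the iteration, lower bounds on its Jacobian that do not depend on $n$, and an exact trace identity at its fixed points.

## 3 Preliminaries

### 3.1 Sufficiency

A transformation $Z=T(X)$ is *sufficient* for a target $Y$ if $P(Y\mid Z)=P(Y\mid X)$ almost surely. Injective measurable transformations between Euclidean spaces preserve sufficiency.

### 3.2 Correlation Matrices

Fix $n\ge3$ and let $H=I-\mathbf1\mathbf1^\top/n$. For a matrix $\Gamma$ with positive diagonal, write
$$\operatorname{cor}(\Gamma)_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}.$$
Let $\mathcal E_d$ be the smooth manifold of $n\times n$ correlation matrices of rank $d$. The eigenvalues of $R$ are $\sigma_1(R)\ge\sigma_2(R)\ge\cdots$, with $\sigma_j=0$ for $j>n$. The average of its $n^2$ entries is $\overline R$.

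A *sign matrix* has the form $ss^\top$ with $s\in\{\pm1\}^n$. A correlation matrix is *regular* if $\operatorname{rank}(RH)=\operatorname{rank}(R)$.

Each $R\in\mathcal E_d$ is the Gram matrix of unit vectors $x_1,\dots,x_n$ spanning $\mathbb R^d$. Let $\mathbb E$ denote the average over these vectors, and put
$$\mu=\mathbb Ex,\qquad w=x-\mu,\qquad \Sigma=\mathbb E\,ww^\top,\qquad \gamma=\operatorname{tr}\Sigma.$$
Then $\overline R=\|\mu\|^2=1-\gamma$, and $R$ is regular exactly when $\Sigma\succ0$.

## 4 Normalized Graph Variables and Anchor Points

Let $\alpha_1,\dots,\alpha_n\in\mathbb R^p$ be nonzero data points, with $p\ge2$. Layer normalization [16] is, up to a constant factor, the map $\operatorname{LN}(v)=Hv/\|Hv\|$.

**Definition 1.** The *normalized graph network* is given by $Z^{(0)}(x)=x/\|x\|$ and
$$Z^{(\ell+1)}(x)=\operatorname{LN}\Big(\big[\langle Z^{(\ell)}(x),Z^{(\ell)}(\alpha_j)\rangle\big]_{j=1}^n\Big).$$

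Thus the anchors of each layer are the current representations of the data. Their Gram matrices $R_\ell$ satisfy
$$R_{\ell+1}=F(R_\ell),\qquad F(R)=\operatorname{cor}(RHR).$$
This is the CONCOR iteration. In the notation of Section 3, $F(R)$ is the Gram matrix of
$$x_i'=\Sigma^{1/2}x_i/r_i,\qquad r_i^2=x_i^\top\Sigma x_i. \tag{1}$$

"Almost every data set" refers to Lebesgue measure on $(\mathbb R^p)^n$. For $p\ge n$, this is the same as almost every initial correlation matrix.

The following elementary lemma makes precise the rank reduction described in [8].

**Lemma 1.** *If $R_0\ne\mathbf1\mathbf1^\top$, every iterate is defined. There is an integer $k\ge1$, called the surviving rank, such that*
$$\sigma_k(R_\ell HR_\ell)\ge c_n>0\quad(\ell\ge1),\qquad \sigma_{k+1}(R_\ell)=O(e^{-c2^\ell})$$
*for some $c>0$. The constant $c_n$ depends only on $n$. If $k=1$, then $R_\ell$ converges to a sign matrix at the same doubly exponential rate.*

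The convergence problem is therefore to rule out $k\ge2$.

## 5 Exact Sufficiency at Finite Depth

Each step discards the means and variances of all rows. Nevertheless, the step can be undone.

**Theorem 1.** *The map $F$ is injective on regular correlation matrices. For each $d$, it is a local diffeomorphism from the regular part of $\mathcal E_d$ into $\mathcal E_d$.*

**Corollary 1.** *For almost every data set, $R_\ell$ is regular of rank $r=\min(p,n-1)$ for all $\ell\ge1$. For each such $\ell$, the preimage of a null subset of $\mathcal E_r$ is a null set of data sets.*

*If $n>p$, then for almost every data set each $Z^{(\ell)}$ is injective on the unit sphere. Hence, for a nonzero input $X$, it is sufficient for every target for which $X/\|X\|$ is sufficient.*

## 6 Expansion of a Single Layer

### 6.1 Volume Expansion

Fix nonzero vectors $\xi_1,\dots,\xi_n$ spanning $\mathbb R^d$. For $Q\succ0$, define
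$$\psi(Q)=\operatorname{cor}\big([\xi_i^\top Q\xi_j]\big),\qquad 
\mathcal T(Q)=Q\,\operatorname{Cov}\!\left(\frac{\xi}{\sqrt{\xi^\top Q\xi}}\right)Q.$$
Then $F\circ\psi=\psi\circ\mathcal T$ wherever $\psi(Q)$ is regular.

Give the positive definite cone the measure
$$d\omega=(\det Q)^{-(d+1)/2}\,dQ,$$
which is invariant under linear changes of coordinates. By this invariance, the Jacobian of $\mathcal T$ with respect to $\omega$ depends only on $R=\psi(Q)$. Denote it by $J(R)$.

**Theorem 2.** *Let $R$ be regular of rank $d\ge2$.*

*(a) If $\overline R\le1/4$, then $J(R)\ge1.04$.*

*(b) If $d\ge8$, then, with no condition on $\overline R$,*
$$J(R)\left(\frac{1-\overline{F(R)}}{1-\overline R}\right)^{(d+1)/2}\ge\frac43. \tag{2}$$

The extra factor in (2) telescopes along an orbit. The next lemma turns either estimate into a statement about null sets, including orbits that approach from a higher rank.

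**Lemma 2.** *Let $\mathcal K$ be a compact set of regular matrices of rank $k\ge2$. Suppose that, for some $\beta\ge0$,*
$$J(R)\left(\frac{1-\overline{F(R)}}{1-\overline R}\right)^\beta>1\qquad\text{on }\mathcal K.$$
*Then the data sets for which $\operatorname{dist}(R_\ell,\mathcal K)\to0$ form a null set.*

### 6.2 Instability of Fixed Points

At fixed points we need no restriction on the mean or on the rank.

**Theorem 3.** *If $F(R)=R$ and $R$ has rank $d\ge2$, then the derivative of $F$ along $\mathcal E_d$ has an eigenvalue of modulus greater than one.*

## 7 Convergence at Infinite Depth

### 7.1 Arbitrary Data

**Theorem 4.** *For every $n\ge3$, every $p\ge2$ and almost every data set, the following hold.*

*(a) If $\limsup_\ell\overline{R_\ell}\le1/4$, then $R_\ell$ converges to a sign matrix.*

*(b) If $R_\ell$ converges, its limit is a sign matrix.*

*(c) The surviving rank is at most seven.*

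### 7.2 Balanced Data

The hypothesis of part (a) can be guaranteed from the data alone.

**Definition 2.** A data set is *balanced* if every closed half-space whose boundary passes through the origin contains at least $n/4$ of its points.

Equivalently, the origin has Tukey depth at least $1/4$.

**Theorem 5.** *For every $n\ge3$, every $p\ge2$ and almost every balanced data set, $R_\ell$ converges doubly exponentially to a sign matrix.*

No spectral gap or closeness to a sign matrix is assumed.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Let the anchors be independent draws from a density on $\mathbb R^p$ that is symmetric about the origin, or log-concave with mean zero. If $n\ge Cp$, then $R_\ell$ converges to a sign matrix with probability at least $1-e^{-n/C}$.*

For cosine similarity, one of the pairwise functions considered in [1], balance is unnecessary.

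**Corollary 3.** *Replace $H$ by $I$ in Definition 1. Then $R_\ell$ converges doubly exponentially to a sign matrix for almost every data set.*

## 8 Region Separation in the Limit

Convergence of the anchor graph determines the network on new inputs.

**Theorem 6.** *Suppose that $R_\ell$ converges to a sign matrix. Then there are a nonzero $v\in\mathbb R^p$ and a unit vector $z\in\mathbb R^n$ such that*
$$Z^{(\ell)}(x)\longrightarrow\operatorname{sign}(v^\top x)\,z\qquad\text{whenever }v^\top x\ne0.$$
*If $X$ has a density, the limit is sufficient for $Y$ if and only if $P(Y\mid X)$ is almost surely constant on each of the two half-spaces.*

Thus, in the setting of Corollary 2, increasing the width does not increase what survives. The limit keeps one bit however many anchors are used.

## 9 Conclusion

For almost every balanced data set, a normalized graph network preserves the direction of its input at every finite depth and only one bit in the limit. The table summarizes the convergence results, each valid for almost every data set in its class.

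| Layer and data | Surviving rank | Limit |
|---|---|---|
| Cosine, arbitrary data | 1 | Sign matrix |
| Pearson, balanced data | 1 | Sign matrix |
| Pearson, arbitrary data | At most 7 | Sign matrix, if a limit exists |

We have not proved the full almost-everywhere conjecture. In particular, Theorem 5 does not cover large square data matrices in general position, which are not balanced. The remaining orbits are nonconvergent, have surviving rank between two and seven, and satisfy $\limsup\overline{R_\ell}>1/4$. By Lemma 2, proving (2) for $2\le d\le7$, with any constant greater than one, would show that they form a null set.

# APPENDIX

## A Proofs

### Proof of Lemma 1

A row of a correlation matrix $R$ is constant only if $R=\mathbf1\mathbf1^\top$. Otherwise, let $z_i$ be its $i$th row, centered and normalized.

The largest coordinate of $z_i$ is $z_i(i)$. It is at least $1/n$, because $z_i$ is a unit vector with mean zero. For each $j$ we therefore have
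$$\sum_i\big(z_i(i)-z_j(i)\big)\ge1,$$
so $\|z_i-z_j\|\ge1/n$ for some $i$. Every row of $F(R)$ thus contains the entry $1$ and an entry at most $1-1/(2n^2)$.

Consequently all iterates exist. For $\ell\ge1$, the diagonal of $R_\ell HR_\ell$ is at least $1/C$, for some $C=C(n)\ge1$. Since $RHR\preceq R^2$,
$$\sigma_j(R_{\ell+1})\le C\sigma_j(R_\ell HR_\ell)\le C\sigma_j(R_\ell)^2. \tag{3}$$

Let $k$ be the largest index such that $\sigma_k(R_\ell)\ge1/C$ for all $\ell\ge1$. The first inequality in (3) gives $c_n=C^{-2}$. The quantity $C\sigma_{k+1}(R_\ell)$ falls below one at some time, and each later value is at most the square of the previous one. This proves the rate.

If $k=1$, then $R_\ell$ is within $O(\sigma_2(R_\ell))$ of a sign matrix other than $\mathbf1\mathbf1^\top$. These matrices are finitely many fixed points of $F$. By continuity, the nearby sign matrix is eventually constant. ∎

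### The Jacobian Formula

Let $R$ be regular of rank $d$, and let $D=d(d+1)/2$. Choose coordinates so that $Q=I$ and $\xi_i=x_i$. Then $\mathcal T(I)=\Sigma$.

A symmetric perturbation $A$ changes the normalized vector $x$ by $-\frac12(x^\top Ax)x$. The derivative of $\mathcal T$ is therefore
$$\mathcal L(A)=A\Sigma+\Sigma A-\tfrac12\mathbb E\big[(x^\top Ax)(xw^\top+wx^\top)\big]. \tag{4}$$

Give symmetric matrices the inner product
$$\langle B,C\rangle_\Sigma=\mathbb E[(Bw)^\top Cw].$$
Note that $\langle B,I\rangle_\Sigma=\operatorname{tr}(B\Sigma)$ and $\|I\|_\Sigma^2=\gamma$. Define two operators into the mean-zero functions of $x$, with the norm of $L^2(\mathbb E)$:
$$UB=x^\top Bw-\operatorname{tr}(B\Sigma),$$
$$VB=\tfrac12\big(x^\top Bx-\mathbb E\,x^\top Bx\big)=\tfrac12(x+\mu)^\top Bw-\tfrac12\operatorname{tr}(B\Sigma).$$

Put $a=(1+\|\mu\|)/2<1$. By Cauchy–Schwarz,
$$\|U\|\le1,\qquad\|V\|\le a. \tag{5}$$
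The functional $B\mapsto u^\top Bw$ has squared norm at most $\|u\|^2w^\top\Sigma^{-1}w$, and $\mathbb E\,w^\top\Sigma^{-1}w=d$. Subtracting the contribution of the means gives the Hilbert–Schmidt bounds
$$\|U\|_{\rm HS}^2\le d-\gamma,\qquad \|V\|_{\rm HS}^2\le a^2d-\gamma/4. \tag{6}$$

Let $N=U^*V$. Then $\|N\|<1$ and $N(I)=0$. With $B=A-\frac12\mathbb E[x^\top Ax]\,I$, equation (4) becomes
$$\operatorname{tr}\big(C\mathcal L(A)\big)=2\langle C,(\mathrm{Id}-N)B\rangle_\Sigma.$$
The map $A\mapsto B$ has determinant $1/2$.

For a matrix $M$ with positive eigenvalues $\lambda_i$, write
$$\pi(M)=\prod_{i<j}\frac{\lambda_i+\lambda_j}{2\sqrt{\lambda_i\lambda_j}}\ge1.$$
The map $B\mapsto B\Sigma+\Sigma B$ has determinant $2^D\pi(\Sigma)(\det\Sigma)^{(d+1)/2}$. Hence
$$J(R)=2^{D-1}\pi(\Sigma)\det(\mathrm{Id}-N)>0. \tag{7}$$

### Proof of Theorem 1

*Injectivity of $\mathcal T$.* Consider two inner products with regular Gram matrices and the same image. Choose coordinates in which they are $I$ and $Q=\operatorname{diag}(q_k)$, and take $\xi_i=x_i$ to be unit vectors.

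Let $\rho_i$ be proportional to $(x_i^\top Qx_i)^{-1/2}$, with $\mathbb E\rho=1$, and put $u_i=\rho_ix_i$. Equality of the images says that $Q\operatorname{Cov}(u)Q$ is a multiple of $\Sigma$. Rescale $Q$, which does not change $\rho$, so that this multiple is one. The $k$th coordinates then satisfy $q_k\operatorname{sd}(u^k)=\operatorname{sd}(x^k)$. It follows that
$$\sum_k(q_k-1)^2\operatorname{Var}(u^k)
=\sum_k\big(\operatorname{sd}(x^k)-\operatorname{sd}(u^k)\big)^2
\le\mathbb E\|x-u\|^2=\operatorname{Var}(\rho). \tag{8}$$

On the other hand, $u_i^\top Qu_i$ does not depend on $i$, so
$$\rho_i^2-\rho_j^2=-(u_i+u_j)^\top(Q-I)(u_i-u_j).$$
Since $\|u_i+u_j\|\le\rho_i+\rho_j$, this gives
$$|\rho_i-\rho_j|\le\|(Q-I)(u_i-u_j)\|.$$
The inequality is strict if $\rho_i\ne\rho_j$, because then $x_i\ne x_j$. Squaring and averaging over pairs contradicts (8) unless $\rho\equiv1$. In that case (8) gives $Q=I$.

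The original inner products were thus proportional. They are equal because $\mathcal T(cQ)=c\mathcal T(Q)$.

*Injectivity of $F$.* Suppose $F(R)=F(\hat R)$, with both matrices regular. They have the same rank, and in the notation of (1), $\hat x_i'=Ox_i'$ for an orthogonal matrix $O$. Put $K=\hat\Sigma^{-1/2}O\Sigma^{1/2}$. Then $\hat x_i$ is a positive multiple of $Kx_i$, and
$$\mathcal T(K^\top K)=K^\top\hat\Sigma K=\Sigma=\mathcal T(I).$$
Hence $K$ is orthogonal and $\hat R=R$.

*Local invertibility.* On positive semidefinite matrices of rank $d$ with regular normalization, consider
$$\Gamma\mapsto n^{-1}\Gamma\Delta^{-1}H\Delta^{-1}\Gamma,\qquad \Delta^2=\operatorname{diag}\Gamma.$$
This map preserves the column space. On matrices with a given column space it acts as $\mathcal T$, so its derivative is invertible by (7). It induces $F$ through the submersion $\operatorname{cor}$. The derivative of $F$ along $\mathcal E_d$ is therefore surjective, and hence invertible. ∎

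### Proof of Corollary 1

Suppose first that $p<n$. The map from data sets of rank $p$ to $R_0\in\mathcal E_p$ is a submersion. Almost every $R_0$ is regular, since $p+1$ generic points of the sphere span $\mathbb R^p$ affinely. By Theorem 1, preimages of null sets under $F$ are null. Induction proves the first two assertions.

If $p\ge n$, then $R_0$ is positive definite for almost every data set, and null sets of such matrices have null preimages. With $s=(\mathbf1^\top R_0^{-1}\mathbf1)^{-1}\in(0,1)$, write
$$R_0=(1-s)R^\flat+s\mathbf1\mathbf1^\top,\qquad R^\flat\in\mathcal E_{n-1}.$$
Then $F(R_0)=F(R^\flat)$. The smooth map $(R^\flat,s)\mapsto R_0$ is between manifolds of equal dimension, so it sends null sets to null sets. This reduces the claim to $p=n-1$.

Finally, let $\mathsf Z_\ell$ have rows $Z^{(\ell)}(\alpha_j)^\top$. By induction,
$$Z^{(\ell)}(x)=\frac{L_\ell x}{\|L_\ell x\|},\qquad L_0=I,\qquad L_{\ell+1}=H\mathsf Z_\ell L_\ell. \tag{9}$$
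If $R_\ell$ has rank $p$, then $L_\ell$ is injective. So is $Z^{(\ell)}$ on the unit sphere. ∎

### Proof of Theorem 2(a)

Here $a\le3/4$ and $\gamma\ge3/4$. The eigenvalues of $N$ have modulus at most $3/4$. The sum of their moduli is at most the trace norm of $N$, and hence at most
$$h:=\|U\|_{\rm HS}\|V\|_{\rm HS}\le\tfrac34\sqrt{(d-\tfrac34)(d-\tfrac13)}\le\tfrac34\big(d-\tfrac{13}{24}\big). \tag{10}$$
By concavity of $\log(1-s)$, we have $1-s\ge4^{-4s/3}$ on $[0,3/4]$. For $d\ge3$, equation (7) gives
$$J\ge2^{D-1}4^{-4h/3}\ge2^{d(d-3)/2+1/12}>1.05.$$

Now let $d=2$. Let $\kappa\ge1$ be the ratio of the eigenvalues $\lambda_1,\lambda_2$ of $\Sigma$, and let $M=\mathbb E\,xx^\top$. In an eigenbasis of $\Sigma$,
$$\|V\|_{\rm HS}^2=\frac14\,\mathbb E\sum_{i,j}\frac{2(xx^\top-M)_{ij}^2}{\lambda_i+\lambda_j}
\le\frac14\operatorname{tr}\big((M-M^2)\Sigma^{-1}\big).$$
Since $M$ is $2\times2$ with trace one, $M-M^2=(\det M)I$. The right side is therefore
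$$\frac\gamma4\big(1+\mu^\top\Sigma^{-1}\mu\big)\le\frac{1+\kappa\|\mu\|^2}4\le\frac{4+\kappa}{16}.$$
Together with (6) and the first bound in (10), this gives
$$h\le\min\big\{\sqrt{5(4+\kappa)}/8,\ 1.09\big\}.$$

Minimizing $\prod(1-s_i)$ under $0\le s_i\le3/4$ and $\sum s_i\le h$ shows that
$$4\det(\mathrm{Id}-N)\ge\begin{cases}4(1-h),&h\le3/4,\\ 7/4-h,&3/4\le h\le3/2.\end{cases}$$
Also $\pi(\Sigma)=(1+\kappa)/(2\sqrt\kappa)$. We obtain the following bounds.

| Range of $\kappa$ | $h\le$ | $4\det(\mathrm{Id}-N)\ge$ | $\pi(\Sigma)\ge$ |
|---|---|---|---|
| $[1,3]$ | 0.74 | 1.04 | 1 |
| $[3,5]$ | 0.84 | 0.91 | 1.15 |
| $[5,8]$ | 0.97 | 0.78 | 1.34 |
| $[8,\infty)$ | 1.09 | 0.66 | 1.59 |

In every row, the product of the last two entries is at least $1.04$. ∎

### Proof of Theorem 2(b)

Put $t=\mu^\top\Sigma\mu/\gamma$, $W=I-\mu\mu^\top$ and $\gamma'=1-\overline{F(R)}$. We bound $J$ from below and $\gamma/\gamma'$ from above, both in terms of $\gamma+3t$.

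*The Jacobian.* Define an operator $\Phi$ on symmetric matrices by
$$\langle B,\Phi C\rangle_\Sigma=\operatorname{tr}(BWC\Sigma).$$
Then $0\prec\Phi\preceq\mathrm{Id}$. Let $\mathcal H=I^\perp$, which has dimension $D-1$, and let a subscript $\mathcal H$ denote compression to this subspace.

For $B\in\mathcal H$ and $g=Bw$,
$$\begin{aligned}
2\langle B,(\mathrm{Id}-N)B\rangle_\Sigma
&=\mathbb E\big[2\|g\|^2-(x^\top g)^2-(x^\top g)(\mu^\top g)\big]\\
&\ge\tfrac12\mathbb E\big[\|g\|^2-(\mu^\top g)^2\big]+\tfrac32\mathbb E\big[\|g\|^2-(x^\top g)^2\big].
\end{aligned}$$
The last line is the quadratic form of $\frac12\Phi_{\mathcal H}+\frac32P$, where $P=(\mathrm{Id}-U^*U)_{\mathcal H}$. By (5) and (6), $0\preceq P\preceq\mathrm{Id}$ and $\operatorname{tr}P\ge D-1-d$.

Since $N(I)=0$, compression to $\mathcal H$ does not change $\det(\mathrm{Id}-N)$. A real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Using $1+3s\ge4^s$ on $[0,1]$, we get
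$$2^{D-1}\det(\mathrm{Id}-N)\ge\det(\tfrac12\Phi_{\mathcal H})\det(\mathrm{Id}+3P)\ge2^{D-1-2d}\det\Phi_{\mathcal H}.$$

To compute $\det\Phi$, substitute $B=W^{-1/2}B'W^{-1/2}$ in its quadratic form. Since $\det W=\gamma$, this gives
$$\pi(\Sigma)\det\Phi=\gamma^{(d+1)/2}\pi(W^{-1}\Sigma).$$
Moreover $\Phi(W^{-1})=I$ and $W^{-1}=I+\mu\mu^\top/\gamma$. Hence
$$\frac{\det\Phi_{\mathcal H}}{\det\Phi}=\frac{\langle I,\Phi^{-1}I\rangle_\Sigma}{\gamma}=\frac{\gamma+t}{\gamma}.$$

The eigenvalues $\eta_1\ge\dots\ge\eta_d$ of $W^{-1}\Sigma$ are those of $\Sigma+\Sigma^{1/2}\mu\mu^\top\Sigma^{1/2}/\gamma$. Thus $\eta_1\ge t$ and $\sum_{j\ge2}\eta_j\le\gamma$. Jensen's inequality, applied to the logarithm of the product below, yields
$$\pi(W^{-1}\Sigma)^2\ge\prod_{j\ge2}\Big(\frac12+\frac{t}{4\eta_j}\Big)
\ge\Big(\frac12+\frac{(d-1)t}{4\gamma}\Big)^{d-1}
\ge\Big(\frac{\gamma+3t}{2\gamma}\Big)^{d-1}.$$
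The last step uses $d\ge7$. Combining these bounds with $\gamma+t\ge(\gamma+3t)/3$ gives
$$J\ge\frac{2^{D-1-2d}}{3\cdot2^{(d-1)/2}}\,(\gamma+3t)^{(d+1)/2}. \tag{11}$$

*The variance.* The weight $x^\top w=1-\mu^\top x$ is nonnegative and has mean $\gamma$. Apply Cauchy–Schwarz to $x'-\mathbb Ex'$ and $\Sigma^{-1/2}w$, and then Jensen's inequality with this weight:
$$d\gamma'\ge\Big(\mathbb E\frac{x^\top w}{r}\Big)^2\ge\frac{\gamma^3}{\mathbb E[(x^\top w)r^2]}.$$
We have
$$x^\top w=\gamma-\mu^\top w,\qquad \|w\|^2=\gamma-2\mu^\top w,\qquad r^2\le\gamma t+2\mu^\top\Sigma w+\gamma\|w\|^2.$$
Therefore
$$\mathbb E[(x^\top w)r^2]\le\gamma^2t-2\|\Sigma\mu\|^2+\gamma(\gamma^2+2\gamma t)\le\gamma^2(\gamma+3t),$$
and so $\gamma/\gamma'\le d(\gamma+3t)$.

By (11), the left side of (2) is at least
$$\frac{2^{D-1-2d}}{3d\,(2d)^{(d-1)/2}}.$$
This equals $4/3$ at $d=8$. Passing from $d$ to $d+1$ multiplies the numerator by $2^{d-1}$ and the denominator by at most $2\sqrt{2d+2}$. The bound is thus increasing for $d\ge8$. ∎

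### Proof of Lemma 2

Let $r=\min(p,n-1)$. We may assume $k\le r$. Choose a compact neighborhood $\mathcal K'$ of $\mathcal K$ in the regular part of $\mathcal E_k$, on which the expression in the lemma is at least $\theta>1$. Constants $c,C$ below may change from line to line, but do not depend on the number of iterations.

*Step 1: few rank-$k$ orbits stay in $\mathcal K'$.* Let $\mathcal Z_m$ be the set of $R\in\mathcal E_k$ with $F^j(R)\in\mathcal K'$ for $0\le j\le m$. We claim that
$$\operatorname{vol}(\mathcal Z_m)\le Cm^k\theta^{-m}. \tag{12}$$

Fix spanning vectors $\xi_i\in\mathbb R^k$ with norms in $[1/2,4]$, and let
$$\mathcal A=\{Q:\tfrac14I\preceq Q\preceq4I,\ \psi(Q)\in\mathcal Z_m\}.$$
By the proof of Theorem 1, $\mathcal T^m$ is injective on $\mathcal A$. Its Jacobian is at least $c\theta^m$, since the extra factors telescope and $1-\overline R$ is bounded below on $\mathcal K'$. Hence $\omega(\mathcal T^m\mathcal A)\ge c\theta^m\omega(\mathcal A)$.

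We next bound $\omega(\mathcal T^m\mathcal A)$ from above. Each step multiplies $\xi_i^\top Q\xi_i$ by $r_i^2\in[c,1]$. For $Q\in\mathcal T^m\mathcal A$, the numbers $y_i=\log(\xi_i^\top Q\xi_i)$ therefore satisfy $|y_i|\le Cm$. By compactness, $R=\psi(Q)$ has a principal submatrix $R_{SS}$ of order $k$ with determinant at least $c$.

In the basis $(\xi_i)_{i\in S}$, the invariant measure is
$$d\omega=(\det R_{SS})^{-(k+1)/2}\,dR_{SS}\prod_{i\in S}dy_i.$$
Summing over $S$ gives $\omega(\mathcal T^m\mathcal A)\le Cm^k$. Thus $\omega(\mathcal A)\le Cm^k\theta^{-m}$, uniformly in the vectors $\xi_i$.

Integrate this bound over the $\xi_i$, use Fubini's theorem, and substitute $\zeta_i=Q^{1/2}\xi_i$. The configurations with $1<\|\zeta_i\|<2$ and normalized Gram matrix in $\mathcal Z_m$ then have Lebesgue measure at most $Cm^k\theta^{-m}$. The normalized Gram map is a submersion and $\mathcal K'$ is compact, so (12) follows.

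*Step 2: reduction to rank $k$.* Fix a small $\epsilon>0$. Let $\Omega\subset\mathcal E_r$ consist of the matrices whose entire forward orbit stays within $\epsilon$ of $\mathcal K$. By Corollary 1, it suffices to prove that $\Omega$ is null.

Let $\Pi(R)$ be the normalization of the best rank-$k$ approximation of $R$. Near $\mathcal K$, both $\Pi$ and $F$ are smooth on the affine space of symmetric matrices with unit diagonal.

Inequality (3) holds for correlation matrices near $\mathcal K$. Hence, uniformly on $\Omega$,
$$\|F^\ell(R)-\Pi F^\ell(R)\|\le Ce^{-2^\ell}.$$
Another $j$ steps increase this distance by a factor at most $C^j$. Writing $\Psi_\ell=\Pi\circ F^\ell$, we obtain, for large $\ell$,
$$\Psi_\ell(\Omega)\subset\mathcal Z_{m_\ell},\qquad m_\ell=\lfloor c2^\ell\rfloor. \tag{13}$$

*Step 3: $\Psi_\ell$ degenerates at most exponentially.* At $R_*\in\mathcal K$, the derivative $DF$ is injective on $T_{R_*}\mathcal E_k$ by Theorem 1. It also maps every ambient direction $A$ into $T_{F(R_*)}\mathcal E_k$. Indeed, the quadratic form $AHR_*+R_*HA$ vanishes on $\ker(R_*HR_*)=\ker R_*$.

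By compactness, there are $\delta,c>0$ with the following property for all small $\epsilon$. Let $R$ be within $\epsilon$ of $R_*$, and let $A$ make an angle at most $\delta$ with $T_{R_*}\mathcal E_k$. Then
$$\|DF_RA\|\ge c\|A\|,\qquad\|D\Pi_RA\|\ge c\|A\|,$$
and $DF_RA$ makes an angle $O(\epsilon)$ with $T_{F(R_*)}\mathcal E_k$. For small $\epsilon$, the angle condition therefore persists along every orbit in $\Omega$.

For any $n\times n$ matrix $E$, the vector field
$$v_E(R)=\frac{d}{ds}\Big|_{s=0}\operatorname{cor}\big(e^{sE}Re^{sE^\top}\big) \tag{14}$$
is tangent to every $\mathcal E_d$, and these fields span each tangent space. So for $R\in\Omega$, the space $T_R\mathcal E_r$ contains a subspace $\mathcal V$ of dimension $\dim\mathcal E_k$ that satisfies the angle condition. On this subspace,
$$\|D\Psi_\ell(R)A\|\ge c^{\ell+1}\|A\|.$$

*Step 4: there is no density point.* Suppose that $R\in\Omega$ is a density point of $\Omega$, and fix a chart of $\mathcal E_r$ around it. On a ball of radius $C^{-\ell}$, the map $\Psi_\ell$ is defined and has second derivatives at most $C^\ell$.

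Take a concentric ball $\mathcal B_\ell$ of radius $C_1^{-\ell}$, with $C_1$ large. On each slice of this ball parallel to $\mathcal V$, Step 3 gives
$$\|\Psi_\ell(y)-\Psi_\ell(y')\|\ge\tfrac12c^{\ell+1}\|y-y'\|.$$
By (12), (13) and Fubini's theorem,
$$\operatorname{vol}(\Omega\cap\mathcal B_\ell)\le C^\ell m_\ell^k\theta^{-m_\ell}.$$
This bound is doubly exponentially small, whereas $\operatorname{vol}(\mathcal B_\ell)$ is only exponentially small. So $R$ is not a density point. By the Lebesgue density theorem, $\Omega$ is null. ∎

### Proof of Theorem 3

A fixed point is regular. By (1), there is an orthogonal $O$ with $x_i'=Ox_i$. The matrix $K=O^\top\Sigma^{1/2}$ satisfies
$$K^\top K=\Sigma,\qquad Kx_i=r_ix_i.$$
Since the $x_i$ span $\mathbb R^d$, all eigenvalues of $K$ are positive.

Take $\xi_i=x_i$ and define $\widetilde{\mathcal T}(Q)=K^{-\top}\mathcal T(Q)K^{-1}$. This map fixes $I$ and satisfies $F\circ\psi=\psi\circ\widetilde{\mathcal T}$.

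We compute the trace of its derivative from (4). The first two terms give $A\mapsto K^{-\top}AK^\top+KAK^{-1}$. On symmetric matrices this map has trace
$$\operatorname{tr}K\operatorname{tr}K^{-1}+\operatorname{tr}(KK^{-\top}).$$
The subtracted term is an average of rank-one maps. Its trace is
$$\mathbb E\big[(x^\top K^{-1}x)(w^\top K^{-1}x)\big]
=\mathbb E[w^\top K^{-2}x]
=\operatorname{tr}(K^{-2}\Sigma)=\operatorname{tr}(KK^{-\top}).$$
The two occurrences of $\operatorname{tr}(KK^{-\top})$ cancel, and we obtain
$$\operatorname{tr}D\widetilde{\mathcal T}(I)=\operatorname{tr}K\operatorname{tr}K^{-1}\ge d^2>\frac{d(d+1)}2.$$
Hence there is an eigenvalue $\lambda$ with $|\lambda|>1$. Let $A$ be a corresponding complex eigenvector.

It remains to show that $D\psi(I)A\ne0$. Suppose otherwise. The ratio $x_i^\top\widetilde{\mathcal T}(Q)x_i/x_i^\top Qx_i$ is a smooth function of $\psi(Q)$, so its derivative in direction $A$ vanishes. This gives $(\lambda-1)x_i^\top Ax_i=0$ for every $i$. Then $D\psi(I)A=[x_i^\top Ax_j]$, and its vanishing forces $A=0$, a contradiction. Thus $\lambda$ is an eigenvalue of $DF$ along $\mathcal E_d$. ∎

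### Proof of Theorem 4

By Lemma 1, an orbit of surviving rank $k$ approaches
$$\mathcal K_k=\{R\in\mathcal E_k:\sigma_k(RHR)\ge c_n\},$$
which is a compact set of regular matrices.

For (a), apply Lemma 2 and Theorem 2(a) to $\mathcal K_k\cap\{\overline R\le1/4\}$ for each $k\ge2$, with $\beta=0$. Outside a null set the surviving rank is one, and Lemma 1 applies.

For (c), apply Lemma 2 and Theorem 2(b) to $\mathcal K_k$ for each $k\ge8$.

For (b), any limit of an orbit is a fixed point. Let $R_*$ be a fixed point of rank $d\ge2$. Split the ambient tangent space as $E^u\oplus E^{cs}$, according to whether the eigenvalues of $DF(R_*)$ have modulus greater than one.

Choose norms such that $DF(R_*)$ expands $E^u$ by at least $b_2$ and has norm at most $b_1$ on $E^{cs}$, where $1<b_1<b_2$. Use the maximum of these norms on the sum. On a small ball around $R_*$, the nonlinear part of $F$ has Lipschitz constant below $(b_2-b_1)/2$.

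If the difference of two points of this ball lies in the cone $\|A^u\|\ge\|A^{cs}\|$, the difference of their images lies in the same cone. It is also longer by a factor at least $(b_1+b_2)/2>1$. Two such distinct points cannot both remain in the ball forever.

By Theorem 3, some field (14) has a nonzero value in $E^u$ at $R_*$. After shrinking the ball, each of its integral arcs in the ball contains at most one point whose orbit stays in the ball. The field is tangent to $\mathcal E_r$, so these points form a null subset of $\mathcal E_r$ by Fubini's theorem.

Countably many such balls cover the fixed points of rank at least two. An orbit converging to one of these fixed points eventually stays in one of the balls. Corollary 1 completes the proof. ∎

### Proof of Theorem 5

By (9), the unit vectors $x_i$ at any depth are positive multiples of the images of the $\alpha_i$ under one linear map. Balance therefore implies
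$$\big|\mathbb E\operatorname{sign}(g^\top x)\big|\le\tfrac12$$
for every $g$ that is orthogonal to none of the $x_i$.

Let $g$ be standard Gaussian and let $e$ be a unit vector. For every unit vector $x$,
$$\mathbb E_g\big[(g^\top e)\operatorname{sign}(g^\top x)\big]=(e^\top x)\,\mathbb E_g|g^\top e|.$$
Averaging over the $x_i$ gives $e^\top\mu\le1/2$. Hence $\overline{R_\ell}\le1/4$ at every depth. Now apply Theorem 4(a) and Lemma 1. ∎

### Proof of Corollary 2

A half-space bounded by a hyperplane through the origin has probability $1/2$ under a symmetric density. It has probability at least $1/e$ under a centered log-concave density [17, Lemma 5.12].

These half-spaces have VC dimension $p$. The expected maximal deviation of their empirical probabilities is therefore at most $C\sqrt{p/n}$ [18, Theorem 8.3.23]. Since $1/e>1/4$, the bounded differences inequality shows that the sample is balanced with probability at least $1-e^{-n/C}$ when $n\ge Cp$, after enlarging $C$. The sample has a density, so Theorem 5 applies almost surely on this event. ∎

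### Proof of Corollary 3

The uncentered map $\mathcal T$ for $\xi_1,\dots,\xi_n$ equals the centered map for the $2n$ vectors $\pm\xi_i$. Their mean is zero in every inner product. Thus $\mathcal T$ is injective, and its Jacobian is at least $1.04$ in every rank $d\ge2$.

The iteration $R\mapsto\operatorname{cor}(R^2)$ preserves rank. It is a local diffeomorphism of each $\mathcal E_d$, by the argument of Theorem 1. It satisfies (3) with $H=I$ and $C=1$. The proof of Lemma 2 now applies with $r=\min(p,n)$ and excludes every surviving rank $k\ge2$. The last paragraph of the proof of Lemma 1 gives convergence, with $\mathbf1\mathbf1^\top$ now allowed as a limit. ∎

### Proof of Theorem 6

Let $R_\ell\to ss^\top$ and put $z=Hs/\|Hs\|$. The convergence is doubly exponential by Lemma 1. Hence $Z^{(\ell)}(\alpha_i)\to s_iz$ with summable errors, and for $\ell\ge1$,
$$\frac{H\mathsf Z_\ell}{\|Hs\|}=zz^\top+E_\ell,\qquad\sum_\ell\|E_\ell\|<\infty.$$

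Rescale the matrices in (9) so that $L_{\ell+1}=(zz^\top+E_\ell)L_\ell$. These matrices are bounded. The sequence $z^\top L_\ell$ is Cauchy, and $(I-zz^\top)L_\ell\to0$. Therefore $L_\ell\to zv^\top$ for some $v$.

The ratios $\|L_{\ell+1}\alpha_1\|/\|L_\ell\alpha_1\|$ are positive and differ from one by summable errors. Their product is positive, so $v\ne0$. Normalizing $L_\ell x$ gives the stated limit.

If $X$ has a density, then $v^\top X\ne0$ almost surely. The limiting variable records exactly which half-space contains $X$, which proves the sufficiency criterion. ∎
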